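# A Simple Proof That Concept Signatures Have Dimension-Free Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Meka, Panigrahy and Shah represent a concept by the null space of a moment matrix. Their central result concerns a $k$-dimensional manifold generated by polynomials of degree $r$. After a random projection, its signature has size $r^{\tilde O(k^2)}$, whatever the ambient dimension, and still tests membership. We give a short proof from a count of monomials and one resultant. The proof thickens the manifold along random directions and examines the step at which polynomials stop distinguishing it from the test point. Projecting to $k+1$ dimensions suffices, the size is $r^{O(k^2)}$, and each point that any polynomial equation can reject is rejected with probability one.

## 1 Introduction

Data on a low-dimensional manifold often satisfy polynomial equations, and these equations can be read from the kernel of a moment matrix; see, for example, [PPL18]. Li, Meka, Panigrahy and Shah [LMPS23] use this kernel as the *signature* of a concept. In $\mathbb R^d$ its size grows quickly with $d$. Their Theorem 2.3 removes this dependence for polynomially generated manifolds by first projecting the data at random. It builds on their Proposition 2.2 and Theorem 2.1, and we take it as their main theorem.

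The difficulty is to show that a test point off the manifold still violates a low-degree equation after projection. The argument in [LMPS23] uses Clarkson's theorem on random projections of compact manifolds [Cla08], the Carbery–Wright inequality [CW01], and estimates for Legendre polynomials. It leaves this difficulty open. A nonconstant polynomial image of $\mathbb R^k$ is not compact, and a point at positive distance from a manifold can satisfy all of its equations (Section 2.3).

The closest earlier work is in algebraic complexity. Guo, Saxena and Sinhababu [GSS18, Theorem 17] show that a random projection to $k+1$ dimensions keeps a point outside the Zariski closure of a polynomial image. This reduction remains in use [AHPS26, Proposition 3.14]. Their proof passes to projective space over the algebraic closure, and uses dimensions of hyperplane sections and the join of two varieties. A low-degree equation then comes from two more results: the projected equations form a principal ideal [Kay09, Lemma 7], and Perron's theorem [Per27] bounds the degree of its generator. Cutting out a variety by its projections is an older idea; see [Hei83].

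### 1.1 Our contribution

- **One elementary lemma for the projection step.** Either a random direction can be added to the manifold without losing the test point, or one equation that rejects the point divides all the others (Lemma 4). Adding directions until the first option fails gives both the projection result and the principal generator. We need no concentration inequality, projective geometry, dimension theory of varieties, or Nullstellensatz.

- **The main theorem with sharper parameters.** Theorem 3 has no logarithmic factor in the exponent and has failure probability zero. We also prove the two supporting results of [LMPS23] (Proposition 1 and Corollary 6).

The new part is the proof of the projection step. Its conclusion, Lemma 5, follows from the works above, and [GSS18] also treats arbitrary fields. The monomial count is standard and appears in [DGW09] and [LMPS23]. Eliminating one variable at a time by resultants is classical, as in Arrondo's proof of the Nullstellensatz [Arr06].

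## 2 Signatures of generated concepts

**Notations.** Polynomials have real coefficients. An *equation* of a nonempty set $S\subseteq\mathbb R^n$ is a polynomial that vanishes on $S$. An equation $Q$ *separates* $x$ from $S$ if $Q(x)\ne0$. We write $\overline S$ for the set of points that no equation separates from $S$, that is, the real Zariski closure. Thus $\overline S=S$ exactly when $S$ is a zero set of polynomials. The vector $\phi(y)$ lists the monomials in $y$ of degree at most $\ell$, each once.

### 2.1 Warm up: what a signature measures

Let $Y$ be a random point of $S$ with finite moments of order $2\ell$. As in [LMPS23], we assume that $Y$ is *non-degenerate*: if $\deg p\le \ell$ and $p(Y)=0$ almost surely, then $p$ is an equation of $S$.

**Definition (Signature and score).** The signature $T$ of $Y$ is the orthogonal projector onto the kernel of $\mathbb E[\phi(Y)\phi(Y)^\top]$. The score of a point $y$ is $s(y)=\langle\phi(y)\phi(y)^\top,T\rangle$.

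**Proposition 1.**

1. We have $s(y)>0$ if some equation of degree at most $\ell$ separates $y$ from $S$, and $s(y)=0$ otherwise.
2. Let $P=(P_1,\dots,P_a)$ be equations of $S$ of degree at most $\ell$ with orthonormal coefficient vectors. Then $s(y)\ge\|P(y)\|^2$ for every $y$.
3. Let $\rho$ be the distance from $y$ to the zero set of $P$. If the gradient of $\|P\|$ has norm at least $c$ on the open ball of radius $\rho$ about $y$, then $s(y)\ge c^2\rho^2$.

For a single polynomial $P$, the hypothesis in part 3 is $\|\nabla P\|\ge c$. Appendix A.1 contains the proof.

### 2.2 Extending to generated manifolds and their projections

Fix $1\le k<d$. Let $\mathcal M=G(\mathbb R^k)\subseteq\mathbb R^d$, where $G$ is a polynomial map of degree at most $r$. We assume that $\mathcal M$ is $k$-dimensional, meaning that the Jacobian $DG(z_0)$ has rank $k$ at some point $z_0$. From now on,
$$\ell=(k+1)r^k .$$

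**Lemma 2 (Counting).** For any $f_0,\dots,f_k\in\mathbb R[z_1,\dots,z_k]$ of degree at most $r$, there is a nonzero polynomial $P$ of degree at most $\ell$ with $P(f_0,\dots,f_k)=0$.

So every linear image of $\mathcal M$ in $\mathbb R^{k+1}$ has a nonzero equation of degree at most $\ell$. The main theorem says that these equations suffice to test membership.

**Theorem 3 (Signatures of dimension-free size).** Let $X$ be a non-degenerate random point of $\mathcal M$. Draw a $(k+1)\times d$ matrix $A$ with independent standard Gaussian entries. With $A$ fixed, let $T$ and $s$ be the signature and score of $AX$.

1. **Size.** $T$ has at most $(2e\,r^k)^{2k+2}$ entries, which is $r^{O(k^2)}$ for $r\ge2$.
2. **Members.** For every $A$ and every $x\in\overline{\mathcal M}$, we have $s(Ax)=0$.
3. **Non-members.** For each $x\notin\overline{\mathcal M}$, we have $s(Ax)>0$ with probability one.
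4. **Far points.** For every $A$ and $x$, and every orthonormal family $P$ of equations of $A\mathcal M$ of degree at most $\ell$, we have $s(Ax)\ge\|P(Ax)\|^2$. The distance bound of Proposition 1 also holds at $Ax$.

Part 3 carries the difficulty. It rests on the next two lemmas.

**Lemma 4 (Adding one direction).** Let $S\subseteq\mathbb R^d$ be the image of a polynomial map on some $\mathbb R^n$, and let $x\notin\overline S$. At least one of the following holds:

- (a) $x\notin\overline{S+\mathbb Rv}$ for almost every $v\in\mathbb R^d$;
- (b) some equation that separates $x$ from $S$ divides every equation of $S$.

**Lemma 5 (Projection).** Let $x\notin\overline{\mathcal M}$. With probability one over $A$, there is a polynomial $q$ of degree at most $\ell$ that separates $Ax$ from $A\mathcal M$ and divides every equation of $A\mathcal M$.

*Proof idea.* Projecting by $A$ amounts to replacing $\mathcal M$ by $\mathcal M+\ker A$. Add the $d-k-1$ directions of $\ker A$ one at a time, and then add one more random direction. The final set has interior points, so nothing separates $x$ from it. Option (a) must therefore fail at some step, and option (b) supplies a separating polynomial. It divides the equation of Lemma 2, so it has low degree and depends only on the projected coordinates.

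The complete proofs are in Appendices A.2 and A.3. They also give [LMPS23, Theorem 2.1], together with a description of the exact zero set.

**Corollary 6 (From a generator to equations).** The manifold $\mathcal M$ has $d-k$ linearly independent equations of degree at most $(2r)^k$. If degree $(5r)^k$ is allowed, they can be chosen with common zero set exactly $\overline{\mathcal M}$.

### 2.3 What a membership test can achieve

If $\mathcal M$ is a zero set of polynomials, Theorem 3 tests membership in $\mathcal M$ itself. In general the closure is unavoidable, although [LMPS23] does not mention it. The smooth curve $G(z)=(z^2+1,\;z^3+z)$ stays at distance at least $1$ from the origin. Yet every equation $p$ satisfies $p\circ G=0$ identically, so $p(0,0)=p(G(i))=0$. The origin has score zero for every degree and every linear projection.

Every point of $\mathcal M+\ker A$ also has score zero. The test point must therefore be fixed before $A$ is drawn. For the same reason, the far-point bounds refer to the projected space, which is also where the proof in [LMPS23] works.

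## References

[AHPS26] S. Agarwal, A. Hari, A. Pandey, H. Shukla. Approximate polynomial satisfiability and integral closure membership in the counting hierarchy. arXiv:2610.42138.

[Arr06] E. Arrondo. Another elementary proof of the Nullstellensatz. *Amer. Math. Monthly* 113, 2006.

[Cla08] K. Clarkson. Tighter bounds for random projections of manifolds. *SoCG*, 2008.

[CLO97] D. Cox, J. Little, D. O'Shea. *Ideals, Varieties, and Algorithms*, 2nd ed. Springer, 1997.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[DGW09] Z. Dvir, A. Gabizon, A. Wigderson. Extractors and rank extractors for polynomial sources. *Comput. Complexity* 18, 2009.

[Eke74] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[GSS18] Z. Guo, N. Saxena, A. Sinhababu. Algebraic dependencies and PSPACE algorithms in approximative complexity. arXiv:1801.09275.

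[Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[Kay09] N. Kayal. The complexity of the annihilating polynomial. *CCC*, 2009.

[LMPS23] Y. Li, R. Meka, R. Panigrahy, K. Shah. Simple mechanisms for representing, indexing and manipulating concepts. arXiv:2310.12143.

[Per27] O. Perron. *Algebra I: Die Grundlagen*. de Gruyter, 1927.

[PPL18] E. Pauwels, M. Putinar, J.-B. Lasserre. Data analysis from empirical moments and the Christoffel function. arXiv:1810.08480.

## A Proofs for Section 2

### A.1 What a signature measures

*Proof of Proposition 1.* We have
$$w^\top\mathbb E[\phi(Y)\phi(Y)^\top]\,w=\mathbb E\langle w,\phi(Y)\rangle^2 .$$
By non-degeneracy, the kernel consists exactly of the coefficient vectors of the equations of degree at most $\ell$. For any orthonormal basis $(w_i)$ of the kernel, $s(y)=\sum_i\langle w_i,\phi(y)\rangle^2$. This gives part 1. Extending the coefficient vectors of $P$ to such a basis gives part 2.

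For part 3 we use Ekeland's penalization [Eke74]. Suppose $\|P(y)\|<c'\rho$ with $0<c'<c$. A minimizer $u$ of $\|P(u)\|+c'\|u-y\|$ satisfies $\|u-y\|<\rho$. A short step from $u$ against the gradient of $\|P\|$ lowers the first term at rate at least $c$ and raises the second at rate at most $c'$. This contradicts minimality, so $\|P(y)\|\ge c\rho$. ∎

### A.2 Generated manifolds

*Proof of Lemma 2.* The linear map $P\mapsto P(f_0,\dots,f_k)$ sends polynomials of degree at most $\ell$ in $k+1$ variables to polynomials of degree at most $r\ell$ in $k$ variables. It has a nonzero kernel, because
$$\binom{r\ell+k}{k}=\prod_{i=1}^k\frac{r\ell+i}{i}\le r^k\binom{\ell+k}{k}<(r^k+1)\binom{\ell+k}{k}=\binom{\ell+k+1}{k+1}.\qquad∎$$

The next proof uses unique factorization and two textbook facts about resultants [CLO97, Chapter 3, §6, Proposition 1]. Let $f,g\in\mathbb R[u_1,\dots,u_n,t]$ have positive degree in $t$. Their resultant in $t$ is the determinant of their Sylvester matrix, a polynomial in $u$.

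- **(R1)** It lies in the ideal $(f,g)$, so it vanishes at every $u$ for which $f(u,\cdot)$ and $g(u,\cdot)$ share a root.
- **(R2)** It is the zero polynomial only if $f$ and $g$ have a common factor of positive degree in $t$.

*Proof of Lemma 4.* Translate so that $x=0$, and let $Q$ separate $0$ from $S=F(\mathbb R^n)$. Since $Q\circ F=0$, some irreducible factor $Q'$ of $Q$ has $Q'\circ F=0$. Also $Q'(0)\neq0$. So we may take $Q$ irreducible.

Suppose (b) fails. Then some equation $P$ of $S$ is not a multiple of $Q$. The polynomials $P$ and $Q$ are coprime, and they are nonconstant because $S$ is nonempty. Put
$$R(y,v)=\operatorname{Res}_t\big(P(y+tv),\,Q(y+tv)\big).$$
By (R1), $R(\cdot,v)$ vanishes on $S+\mathbb Rv$. To obtain (a), it suffices to show that $R(0,v)$ is a nonzero polynomial in $v$.

Setting $y=0$ leaves the degrees in $t$ unchanged, so $R(0,v)$ is the resultant of $P(tv)$ and $Q(tv)$. Let $D(t,v)$ be a common factor of these two polynomials. For each real $\tau\ne0$, the polynomials $P(\tau v)$ and $Q(\tau v)$ are coprime, so $D(\tau,v)$ is constant in $v$. Hence $D$ depends only on $t$. Setting $v=0$ shows that $D$ divides the nonzero constant $Q(0)$. Thus $D$ is constant, and (R2) finishes the proof. ∎

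### A.3 Random projections

*Proof of Lemma 5.* Let $v_1,\dots,v_{d-k}$ be independent standard Gaussian vectors in $\mathbb R^d$. Both $\ker A$ and $\operatorname{span}(v_1,\dots,v_{d-k-1})$ are uniformly random subspaces of dimension $d-k-1$, so we may couple them to be equal. Define the polynomial images
$$S_j=\mathcal M+\operatorname{span}(v_1,\dots,v_j),\qquad 0\le j\le d-k .$$

Almost surely, the $v_i$ complete the columns of $DG(z_0)$ to a basis of $\mathbb R^d$. The inverse function theorem then gives $S_{d-k}$ an interior point, so $\overline{S_{d-k}}=\mathbb R^d$. Since $x\notin\overline{S_0}$, there is a $j\le d-k-1$ with
$$x\notin\overline{S_j}\qquad\text{and}\qquad x\in\overline{S_j+\mathbb Rv_{j+1}} .$$
For each fixed $j$, the vector $v_{j+1}$ is independent of $S_j$. So the probability that this display holds while $S_j$ satisfies option (a) is zero.¹ By Lemma 4, almost surely some $Q$ separates $x$ from $S_j$ and divides every equation of $S_j$.

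Let $P$ be any nonzero equation of $A\mathcal M$. By Lemma 2, applied to the coordinates of $AG$, there is one of degree at most $\ell$. The polynomial $P\circ A$ vanishes on $\mathcal M+\ker A\supseteq S_j$, so $Q$ divides it.

Choose linear coordinates on $\mathbb R^d$ whose first $k+1$ members are the rows of $A$. The nonzero polynomial $P\circ A$ involves only these $k+1$ variables, and hence so do its factors. Thus $Q=q\circ A$ with $q\mid P$. The polynomial $q$ is determined by $Q$, so it divides every such $P$, and in particular $\deg q\le\ell$. Finally, $q$ vanishes on $A\mathcal M$, and $q(Ax)=Q(x)\ne0$. ∎

¹ The events are measurable. Separation by a polynomial of a given degree is the solvability of a finite linear system whose entries are polynomials in the $v_i$.

*Proof of Theorem 3.* The matrix $T$ is square, with
$$\binom{\ell+k+1}{k+1}\le\Big(\frac{e(\ell+k+1)}{k+1}\Big)^{k+1}\le(2e\,r^k)^{k+1}$$
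rows. This proves part 1.

The point $AX$ is non-degenerate on $A\mathcal M$: if $\deg p\le\ell$ and $p(AX)=0$ almost surely, then $p\circ A$ is an equation of $\mathcal M$. So Proposition 1 applies, and part 4 follows at once. If $p$ is an equation of $A\mathcal M$, then $p\circ A$ vanishes on $\overline{\mathcal M}$, which gives part 2. Lemma 5 gives part 3. ∎

**Remark (Perron's degree).** Let $\delta=\deg q$ in Lemma 5. Since the equations of $A\mathcal M$ are the multiples of $q$, rank–nullity for $P\mapsto P\circ AG$ in degree $u\ge\delta$ gives
$$\binom{u+k+1}{k+1}-\binom{u-\delta+k+1}{k+1}\le\binom{ru+k}{k}.$$
Dividing by $u^k/k!$ and letting $u\to\infty$ yields $\delta\le r^k$. So Theorem 3 also holds with $\ell=r^k$. For $r=1$ the signature then has $(k+2)^2$ entries.

*Proof of Corollary 6.* Order the coordinates so that the first $k$ rows of $DG(z_0)$ are independent. For each $j>k$, Lemma 2 gives a nonzero equation $P_j(x_1,\dots,x_k,x_j)$ of degree at most $\ell\le(2r)^k$. It must involve $x_j$, because the image of $(G_1,\dots,G_k)$ has interior points. Hence these $d-k$ equations are linearly independent.

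By Lemma 5, every $x\notin\overline{\mathcal M}$ is separated from $\mathcal M$ by some $q\circ A$ of degree at most $\ell$. Let $H$ be the sum of the squares of a basis of the equations of $\mathcal M$ of degree at most $\ell$. Its real zero set is exactly $\overline{\mathcal M}$. The $d-k$ polynomials $H,\,x_1H,\dots,x_{d-k-1}H$ are linearly independent, have the same common zero set, and have degree at most $2\ell+1\le(5r)^k$. ∎
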